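# Topology Estimation in Power Grids: Exact Recovery by Exchanging Voltages and Injections

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lines in service in a power grid shape the statistics of its bus voltages. Deka, Talukdar, Chertkov and Salapaka proved that, under linearized power flow, a grid without three-node cycles can be recovered exactly by a sign test on the inverse covariance matrix of the voltages. For the coupled model of magnitudes and phases, their proof inverts the injection covariance explicitly, expands the result in blocks and cancels the mixed terms. This article gives a proof without these steps. The inverse covariance of the voltages equals the covariance of the injections in the same grid driven by independent *voltages*. The sign test can be read off from this description, for the DC and coupled models at once. We also give a variant for loads with a fixed power factor, and a short proof of recovery by neighborhood counting.

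## I. Introduction

A power grid is a graph of buses and lines, and its edge set changes whenever a switch operates. An operator who measures voltages at the buses would like to infer this edge set without knowing impedances or injection statistics. A natural tool is the inverse covariance matrix of the voltages, also called the concentration matrix. Its nonzero entries, however, link buses two hops apart as well as neighbors. Exact recovery requires a rule that tells these two kinds of pairs apart.

### A. Prior Work

Bolognani et al. [2] used signs in the concentration matrix for this purpose, in radial grids with a uniform ratio of resistance to reactance. The main theorem of Deka, Talukdar, Chertkov and Salapaka [1, Theorems 6 and 7, Corollary 1] covers every triangle-free grid. It holds in the DC model and in the linear coupled model, with arbitrary ratios and with correlation between the active and reactive injections at a bus.

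The work in that proof lies in the coupled model. The injection covariance is inverted by a determinant formula, and the blocks of the concentration matrix are written out [1, Theorem 2]. Two blocks are then added, and four of their eight matrix products cancel. The remainder is handled by the DC analysis. The journal version [3] keeps the block formulas as its Lemma 1 and states the sign test as its Theorem 4. A version for a single pair of buses is recorded in [4], and [5] surveys the area. We know of no earlier proof for the coupled model that avoids the block expansion.

Our ingredients are known. The complex form of the coupled model appears in [3], [4], [6]. Viewing a concentration matrix as the covariance of an auxiliary vector is classical, since it is the covariance of the Gaussian score. Building that vector from independent local noises underlies the sampling method of Papandreou and Yuille [7]. Section V uses the correspondence between neighborhoods in a graph and cliques in its square, due to Ross and Harary [8] for trees and to Farzad et al. [9] for girth at least seven; see also [10].

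### B. Contribution

We prove the main theorem of [1] for the same test statistic and with no added hypothesis. The key observation is that the auxiliary vector can be taken to be a vector of *injections in the same grid*, because the power flow matrix is symmetric. The test statistic then becomes the real part of a covariance between two complex injections. Each bus enters that covariance through one positive number, a mean square.

The proof therefore needs no formula for an inverse, no block expansion and no cancellation. It does not treat DC and coupled flows, or radial and loopy grids, separately. The closing inspection of signs is the same as in [1], [2]. For the DC model alone, the earlier proof is already a single matrix product. The gain is that the full theorem now takes no more work than that special case.

Section II fixes the models. The proof of the main theorem consists of Theorem 1 in Section III and Theorem 2 in Section IV. The rest of Section IV treats triangles and fixed power factors, and Section V treats neighborhood counting. Section VI concludes.

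## II. Power Grid: Graph and Linear Power Flows

**Structure:** The grid is a connected simple graph with a reference bus $0$ and further buses $1,\dots,N$. As in [1], the goal is to find the lines between non-reference buses. These form a graph $\mathcal G$ on $\{1,\dots,N\}$ with edge set $\mathcal E$. Neighbors, leaves, distances and cycles refer to $\mathcal G$.

Line $(ij)$ has conductance $g_{ij}\ge 0$ and susceptance $\beta_{ij}\ge 0$, not both zero. These physical signs are implicit in [1]. Put $y_{ij}=g_{ij}+\hat i\beta_{ij}$, where $\hat i^2=-1$, and put $y_{ij}=0$ if there is no such line. The reduced Laplacian is the symmetric $N\times N$ matrix $Y=H_g+\hat iH_\beta$, with $H_g,H_\beta$ real, given by

$$
Y(i,i)=y_i:=\sum_{l=0}^N y_{il},\qquad Y(i,j)=-y_{ij}\quad(i\ne j). \tag{1}
$$

We write $a\cdot b=\operatorname{Re}(a\bar b)$ for the dot product of two complex numbers viewed as plane vectors. All $y_{ij}$ lie in the closed first quadrant, so their dot products are nonnegative.

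**Linear Coupled Power Flow (LC-PF) model:** Let $v,\theta$ be the voltage magnitudes and phases, measured relative to the reference bus. Let $p,q$ be the active and reactive injections. The model is

$$
S=HX,\qquad S=\begin{bmatrix}p\\ q\end{bmatrix},\quad X=\begin{bmatrix}v\\ \theta\end{bmatrix},\quad H=\begin{bmatrix}H_g&H_\beta\\ H_\beta&-H_g\end{bmatrix}.
$$

With $P=p+\hat iq$ and $u=v-\hat i\theta$, the same equations read $P=Yu$.

**DC Power Flow (DC-PF) model:** Here $p=H_\beta\theta$, with $\beta_{ij}>0$ on every line. For this model we set $y_{ij}=\beta_{ij}$, $H=Y=H_\beta$, $S=P=p$ and $X=u=\theta$.

Thus either model can be written in two equivalent ways:

$$
S=HX\ \text{ with $H$ real and symmetric},\qquad\text{or}\qquad P=Yu. \tag{2}
$$

The map is invertible. Indeed, if $Yu=0$ and we set $u_0=0$, then $0=u^\dagger Yu=\sum y_{ij}|u_i-u_j|^2$, summed over all lines. The terms lie in the first quadrant, so each vanishes, and connectivity gives $u=0$.

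## III. Concentration Matrix of Voltages

**Assumption 1:** The injection fluctuations have zero mean and are uncorrelated across non-reference buses. The covariance $\Sigma_k$ of the injection at bus $k$ is nonsingular.

Here $\Sigma_k$ is the variance of $p_k$ in DC-PF and the $2\times2$ covariance matrix of $(p_k,q_k)$ in LC-PF. The assumption includes the independent Gaussian injections of [1], where nonsingularity is likewise needed for the concentration matrix to exist.

When coordinates are grouped by bus, the covariance $\Sigma$ of $S$ is block diagonal with blocks $\Sigma_k$. By (2), the concentration matrix of the voltages is

$$
J=\operatorname{Cov}(X)^{-1}=H\Sigma^{-1}H .
$$

The test statistic of [1] is the $N\times N$ matrix

$$
T=J\ \text{ in DC-PF},\qquad T=J_{vv}+J_{\theta\theta}\ \text{ in LC-PF},
$$

where $J_{vv}$ and $J_{\theta\theta}$ are the two diagonal $N\times N$ blocks of $J$.

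**Theorem 1.** *In either model there are numbers $w_k>0$ such that*

$$
T(i,j)=\sum_{k=1}^N w_k\,Y(i,k)\cdot Y(j,k). \tag{3}
$$

*Proof.* Drive the grid with fictitious zero-mean voltages $\tilde X$, independent from bus to bus, with covariance $\Sigma_k^{-1}$ at bus $k$. The resulting injections $\tilde S=H\tilde X$ have covariance $H\Sigma^{-1}H=J$. Hence, with $\tilde q=0$ in DC-PF,

$$
T(i,j)=\mathbb E[\tilde p_i\tilde p_j+\tilde q_i\tilde q_j]=\operatorname{Re}\,\mathbb E\big[\tilde P_i\overline{\tilde P_j}\big].
$$

Now substitute $\tilde P=Y\tilde u$. Since the $\tilde u_k$ are independent with mean zero, this gives (3) with $w_k=\mathbb E|\tilde u_k|^2>0$. ∎

**Remark:** Explicitly, $w_k=\operatorname{tr}\Sigma_k^{-1}$, so (3) agrees with the identity obtained by expansion in the proof of [1, Theorem 7]. The main theorem needs only $w_k>0$.

## IV. Topology Learning using Thresholding

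### A. Learning Grids without Triangles

The following is the main theorem of [1], with both directions stated.

**Theorem 2 (exact recovery).** *Consider DC-PF or LC-PF under Assumption 1, and let $i\neq j$.*

*(a) If $(ij)\notin\mathcal E$, then $T(i,j)\ge0$.*

*(b) If $(ij)\in\mathcal E$ lies in no triangle, then $T(i,j)\le-(w_i+w_j)|y_{ij}|^2<0$.*

*In particular, if $\mathcal G$ has no triangles, its edges are exactly the pairs with $T(i,j)<0$.*

*Proof.* Let $\mathcal K$ be the set of common neighbors of $i$ and $j$. By (1), equation (3) reads

$$
T(i,j)=\sum_{k\in\mathcal K}w_k\,y_{ik}\cdot y_{jk}\;-\;(w_iy_i+w_jy_j)\cdot y_{ij}. \tag{4}
$$

In case (a), $y_{ij}=0$ and the sum is nonnegative. In case (b), the sum is empty. Moreover $y_i\cdot y_{ij}=\sum_l y_{il}\cdot y_{ij}\ge|y_{ij}|^2$, and the same holds for $j$. ∎

The signs have a physical meaning in the fictitious experiment. The two ends of a line see the same flow in opposite directions, which makes their injections negatively correlated. Two buses with a common neighbor are both pushed by the voltage of that neighbor, which contributes a nonnegative correlation. The two effects meet only in a triangle.

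> **Algorithm 1: Thresholding** (Algorithm 2 of [1])
>
> **Input:** Concentration matrix $J$, tolerance $\tau<0$.
>
> **Output:** Edge set of $\mathcal G$.
>
> 1. Form $T$ from $J$.
> 2. Return all pairs $i\ne j$ with $T(i,j)\le\tau$.

Let $\gamma$ be the minimum of $(w_i+w_j)|y_{ij}|^2$ over $\mathcal E$. On a triangle-free grid, Theorem 2 shows that the algorithm is exact for every $\tau\in[-\gamma,0)$. With $\tau=-\gamma/2$, it stays exact when each entry of $T$ has error less than $\gamma/2$. A margin of this kind is used for DC-PF in [4].

### B. Learning Grids with Triangles

Equation (4) holds for every grid. In either model, a line is therefore detected by its sign exactly when

$$
(w_iy_i+w_jy_j)\cdot y_{ij}>\sum_{k\in\mathcal K}w_k\,y_{ik}\cdot y_{jk}.
$$

In DC-PF we have $w_k=1/\operatorname{Var}(p_k)$, and the condition becomes $\beta_{ij}^2+2A\beta_{ij}>B$, where

$$
A=\frac{w_i(y_i-\beta_{ij})+w_j(y_j-\beta_{ij})}{2(w_i+w_j)},\qquad
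B=\frac{\sum_{k\in\mathcal K}w_k\beta_{ik}\beta_{jk}}{w_i+w_j}.
$$

Equivalently, $\beta_{ij}>-A+\sqrt{A^2+B}$, which is the condition of [1, Theorem 9].

The condition can fail. Take a triangle with $\beta_{12}=1$, $\beta_{13}=2$, $\beta_{23}=4$ and unit variances, and attach the reference bus to bus $3$ only. Then $T(1,2)=8-3-5=0$. So the triangle hypothesis in Theorem 2(b) cannot be dropped.

### C. Learning Grids with Fixed Power Factors

If a load has a fixed power factor, then $q_k$ is a multiple of $p_k$. In that case $\Sigma_k$ is singular and $J$ does not exist. The proof of Theorem 2 used only (3), however, and another statistic has the same form.

**Theorem 3.** *In LC-PF, replace the nonsingularity of $\Sigma_k$ in Assumption 1 by $\mathbb E|P_k|^2>0$. Then $C=\mathbb E[uu^\dagger]$ is invertible, and Theorem 2 holds with $T=\operatorname{Re}(C^{-1})$ and $w_k=1/\mathbb E|P_k|^2$.*

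*Proof.* The matrix $D=\mathbb E[PP^\dagger]=YCY^\dagger$ is diagonal with entries $1/w_k$. Hence $C^{-1}=Y^\dagger D^{-1}Y$. Since $Y$ is symmetric, the real part of its $(i,j)$ entry is the right side of (3). ∎

## V. Topology Learning using Neighborhood Counting

The other method in [1] uses only the zero pattern of $J$. In this section, Assumption 1 holds and every line has positive susceptance.

**Graphical Model:** The graph $\mathcal{GM}$ joins buses $i\ne j$ when some entry of $J$ linking a voltage variable at $i$ to one at $j$ is nonzero. For LC-PF this is the hybrid graph of [1]. Let $\mathcal N[i]$ and $\mathcal M[i]$ be the neighborhoods of $i$ in $\mathcal G$ and in $\mathcal{GM}$, each including $i$ itself.

**Corollary 1.** *If $\mathcal G$ has no triangles, then $\mathcal{GM}$ joins exactly the pairs at distance one or two in $\mathcal G$.*

*Proof.* The fictitious injection at $i$ depends only on the voltages in $\mathcal N[i]$. Buses at distance greater than two thus have independent fictitious injections, and the entries of $J$ linking them vanish. At distance one, $T(i,j)<0$ by Theorem 2. At distance two, (4) is a nonempty sum of positive terms. ∎

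The next result gives [1, Theorems 4 and 5] for radial and loopy grids together. Following the idea of [8], [9], it replaces their enumeration of configurations by one containment. Let $\mathcal I$ be the set of nodes of degree at least two in $\mathcal G$.

**Theorem 4.** *Suppose $\mathcal G$ has no cycle of length six or less.*

*(a) An edge $(ij)$ of $\mathcal{GM}$ is a line with both ends in $\mathcal I$ if and only if $\mathcal M[i]\cap\mathcal M[j]$ contains two distinct nodes that are not adjacent in $\mathcal{GM}$.*

*(b) Let $k$ be a leaf whose component contains at least three nodes of $\mathcal I$. Its neighbor in $\mathcal G$ is the unique $i\in\mathcal I$ with $\mathcal N[i]\cap\mathcal I=\mathcal M[k]\cap\mathcal I$.*

*Proof.* (a) A line with both ends in $\mathcal I$ extends to a path $k-i-j-l$. The nodes $k,l$ lie in $\mathcal M[i]\cap\mathcal M[j]$. They are at distance three, since otherwise there would be a cycle of length at most five.

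For any other edge $(ij)$ of $\mathcal{GM}$, we find a node $c$ with $\mathcal M[i]\cap\mathcal M[j]\subseteq\mathcal N[c]$. This suffices, because $\mathcal N[c]$ is a clique of $\mathcal{GM}$. If $i$ or $j$ is a leaf, take $c$ to be its neighbor. Otherwise $i$ and $j$ are at distance two, and we take their common neighbor. Given $k\in\mathcal M[i]\cap\mathcal M[j]$, shortest paths from $k$ to $i$ and to $j$ form a walk from $i$ to $j$ of length at most four. If this walk avoided $c$, adding $i-c-j$ would produce a cycle of length at most six. So $c$ lies on one of the two paths and is not its last node. Thus $k\in\mathcal N[c]$.

(b) The neighbor $c$ of $k$ lies in $\mathcal I$ and satisfies $\mathcal N[c]=\mathcal M[k]$. Suppose another $i\in\mathcal I$ has $\mathcal N[i]\cap\mathcal I=\mathcal N[c]\cap\mathcal I$. Then $i$ and $c$ are adjacent. The nodes of $\mathcal I$ in this component induce a connected graph, so a third one is adjacent to $i$ or $c$. It is then adjacent to both, which gives a triangle. ∎

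If every component has at least three nodes of $\mathcal I$, then (a) determines $\mathcal I$ and the lines within it, and (b) attaches the leaves.

## VI. Conclusion

The concentration matrix of the voltages is the covariance matrix of the injections produced by independent voltages. This observation proves the exact recovery theorem of [1] for both linear power flow models without computing the blocks of that matrix. It also explains why buses more than two hops apart are not linked in the graphical model. When fixed power factors make the real covariance singular, the same sign test applies to the real part of the inverse of the complex covariance.
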